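# Oriented convex sets: An Alexandrov–Zeeman theorem in dimension at least three

Claude

*Autonomous unpublished manuscript*

The closed convex sets with a given pointed recession cone generate a linear space, in which the supremum and infimum oriented sets used by Löhne form a double cone. We ask what can be recovered from knowing only which differences are oriented sets. In dimension at least three, we show that every bijection between two such spaces which preserves this relation in both directions is induced by a linear bijection between the recession cones, up to an additive constant, a change of orientation and translations of the individual sets. No additivity, continuity or monotonicity with respect to inclusion is assumed. In the plane the assertion fails for every nonzero pointed cone.

**Keywords:** oriented sets; embedding of convex sets; recession cone; Minkowski summand; order isomorphism

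**Mathematics Subject Classification 2020:** 52A20; 52A41; 46A40

## 1 Introduction

Optimization with set relations treats a set-valued objective as a function whose values are sets. Löhne [10] based a conjugate duality theory on this point of view and exhibited the linear structure behind it. The family $\mathcal C_K$ of nonempty closed convex subsets of $\mathbb R^p$ with recession cone $K$ embeds into a linear space; see Rådström [12] for bounded sets, and also [7]. If the members of $\mathcal C_K$ carry Rockafellar's supremum orientation, then their negatives in this space are the members of $\mathcal C_{-K}$ with infimum orientation.

These oriented sets form a double cone $\mathcal O_K$, whose linear hull we denote by $\mathcal D_K$. It is remarked in [10] that they do not form a linear space themselves. Indeed, the difference of $A,B\in\mathcal C_K$ is an oriented set exactly when one of them is a Minkowski summand of the other.

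We ask how much geometry survives if only this relation is retained. Let $K\subseteq\mathbb R^p$ and $L\subseteq\mathbb R^q$ be pointed closed convex cones with $p,q\ge3$, and let $\Phi:\mathcal D_K\to\mathcal D_L$ be a bijection such that

$$u-v\in\mathcal O_K\iff \Phi u-\Phi v\in\mathcal O_L.\tag{1}$$

Our main result (Theorem 4.4) states that there is a linear bijection $T$ with $TK=L$ such that, modulo translations of sets, one of the maps $\pm(\Phi-\Phi0)$ is the linear extension of $A\mapsto TA$. So the relation determines the recession cone and, modulo translations, the affine structure of the space.

The model for such a statement is the theorem of Alexandrov [1] and Zeeman [14] on causal automorphisms of spacetime. Noll and Schäffer [11] proved that order isomorphisms are affine if the ordering cone is the sum of its engaged extreme rays, that is, of those which lie in the span of the others. Lemmens, van Gaans and van Imhoff [9] extended this to cones obtained from such sums by infima and suprema. We use the method of these papers for polyhedra in Lemma 3.3. The first hypothesis already fails for compact convex sets, since a disc is not a finite sum of indecomposable sets, and we do not know whether the second holds. Neither theorem identifies the affine maps that occur.

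In convex geometry, Gruber [6] determined the endomorphisms of the inclusion lattice of convex bodies. Artstein-Avidan and Milman characterized the Legendre transform by means of the pointwise order [2], and the support map by monotonicity or additivity together with further conditions [3]. Hofstätter and Knoerr [8] studied continuous, equivariant, additive maps of convex functions. These results rest on inclusion, the pointwise order or addition, none of which is assumed to be respected in (1).

Section 2 provides tools for modifying convex functions locally. The central one, Lemma 2.3, gives arbitrarily many disjoint polyhedral modifications, each carrying a fixed amount of convexity, whose combination stays bounded. We use it in Section 3 to recover the addition and in Section 4 to recover the cone. Section 5 contains consequences and the planar counterexample. We do not treat the case $p=2$, $K=\{0\}$, nor nonadditive maps defined on $\mathcal C_K$ alone.

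Standard facts on convergence and differentiability of convex functions are taken from [13, Sections 10 and 23–25].

## 2 The structure of the embedding space

In Sections 2–4, $K\subseteq\mathbb R^p$ and $L\subseteq\mathbb R^q$ are pointed closed convex cones, possibly $\{0\}$, and $p,q\ge3$. Spaces and sets belonging to $L$ carry a prime.

Let $h_A$ be the support function of $A$. By [10, Corollary 3.2], $A\mapsto h_A$ is an additive bijection from $\mathcal C_K$ onto the cone $\Gamma$ of real-valued, positively homogeneous convex functions on $\operatorname{int}K^\circ$. The supremum oriented set $A$ is embedded as $-h_A$, and its infimum oriented negative $\boxminus A$ as $h_A$. Thus

$$\mathcal O_K=\Gamma\cup(-\Gamma),\qquad \mathcal D:=\mathcal D_K=\Gamma-\Gamma .$$

Translating a set amounts to adding a linear function. The space $\mathcal D$ is closed under pointwise maxima and minima.

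Let $S$ be the set of unit vectors in $\operatorname{int}K^\circ$. We identify functions on $S$ with their positively homogeneous extensions. Convexity and linearity refer to the extensions, bounds refer to $S$, and convergence is locally uniform. Convexity is a local property. A function which is linear near every point of a connected set agrees there with a single linear function. Since $p\ge3$, a connected open subset of $S$ stays connected when countably many points are removed.

We write $u\preceq v$ if $v-u$ is convex, and $u\equiv v$ if $v-u$ is linear. Then $V:=\mathcal D/\!\equiv$ is a partially ordered linear space in which any two elements have a common upper bound. Since limits of convex functions are convex,

$$u+nv\succeq0\ \text{ for all }n\in\mathbb Z\quad\Rightarrow\quad v\equiv0.\tag{2}$$

Fix $x_0\in S$, and likewise $y_0\in S'$. For $f\in\Gamma$, let $\ell_f$ be the lexicographically smallest element of $\partial f(x_0)$. The map $f\mapsto\ell_f$ extends linearly to $\mathcal D$, and we represent the class of $u$ by $u-\ell_u$. For these representatives, $u\preceq v$ implies $u\le v$ pointwise. A representative which is linear near $x_0$ vanishes near $x_0$. A map $V\to V'$ is applied to a function through its class, and its values are always the representatives.

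A *cap* is a set $U=\{z:|z|=1,\ \langle z,x\rangle>\cos r\}$ with $0<r<\pi/2$ and closure in $S$. Put

$$b(z):=|z|,\qquad b_U:=\big(b-\langle\cdot,x\rangle/\cos r\big)_+ .$$

The convex function $b_U$ vanishes on $\overline U$ and is not linear near any point outside $\overline U$. An *arc* is a geodesic segment in a cap. For an arc $I$ with endpoints $z_1,z_2$ and a cap $U$ with centre $x$, define

$$\beta_I(u):=u(z_1)+u(z_2)-u(z_1+z_2),\qquad \lambda_U(u):=\int_U\big(u(z)-u(x)\langle z,x\rangle\big)\,dz .$$

Both functionals vanish on linear functions and are nonnegative on $\Gamma$. For $f\in\Gamma$ and $\ell\in\partial f(x)$ we have $\lambda_U(f)=\int_U|f-\ell|$. The $L^1$ norm of a convex function bounds its values and gradients on compact subsets [4, Section 6.3]. Hence, for compact $Q\subseteq U$ and arcs $I\subseteq Q$,

$$\sup_Q\big(|f-\ell|+|\nabla f-\ell|\big)\le C\lambda_U(f),\qquad \beta_I(f)\le C\lambda_U(f),\tag{3}$$

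where $C$ depends only on $Q$ and $U$. The value of $C$ may change from line to line.

A *cutoff* is a function $\chi\in C_c^\infty(S)$ with $0\le\chi\le1$. Products are formed on $S$.

**Lemma 2.1**

(i) *For a cutoff $\chi$ and $f\in\Gamma$, the functions $\chi f+Cb$ and $(1-\chi)f+Cb$ are convex if $C\ge C_\chi\sup_{\operatorname{supp}\chi}(|f|+|\nabla f|)$, where $C_\chi$ depends only on $\chi$. In particular, $\chi\mathcal D\subseteq\mathcal D$.*

(ii) *If $u\in\mathcal D$ is linear near $x$, then $u\equiv k_1-k_2$ with $k_1,k_2\in\Gamma$ vanishing near $x$.*

(iii) *For every compact $Q\subseteq S$ there is a cutoff $\chi$ such that, for all $f\in\Gamma$, the function $(1-\chi)f$ is a difference of two convex functions vanishing on $Q$.*

**Proof.** (i) Extend $\chi$ homogeneously of degree zero. In the sense of distributions,

$$D^2(\chi f)-\chi D^2f=\nabla\chi\otimes\nabla f+\nabla f\otimes\nabla\chi+fD^2\chi .$$

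This matrix field is bounded on $S$ and annihilates the radial direction, while $D^2b$ is the identity on the tangent spaces of $S$.

(ii) We may assume that $u=f_1-f_2$, with $f_i\in\Gamma$, vanishes near $x$. Take a small cap $U\ni x$ and a cutoff $\chi$ with $\chi u=0$ and $\chi=1$ near $\overline U$. Put $k_i=(1-\chi)f_i+Cb_U$. These functions are convex near $\overline U$, and by (i) also elsewhere.

(iii) If $K=\{0\}$, take $\chi=1$. Otherwise choose $c\in K\setminus\{0\}$ and consider the section $\Omega=\{z\in\operatorname{int}K^\circ:\langle z,c\rangle=-1\}$. On $\Omega$, the function $\varphi=b+1/\operatorname{dist}(\cdot,\partial\Omega)$ has compact sublevel sets, and $\varphi-b$ is convex. Here the relative boundary is meant, and $1/\infty=0$. For large $t$, the homogeneous extension $k$ of $(\varphi-t)_+$ vanishes on $Q$. Take $\chi=1$ near the zero set of $k$. As in (ii), $(1-\chi)f+Ck$ is convex for large $C$, and so is $Ck$. $\square$

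**Lemma 2.2** *Let $g_n\to g$ in $\Gamma$, let $\delta>0$, and let $Q\subseteq O\subseteq S$ with $Q$ compact and $O$ open. For all large $n$ there is $u\in\mathcal D$ with compact support in $O$ and $0\le u\le\delta$ such that $g+\delta b+u$ is convex and coincides near $Q$ with $g_n+s$, where $s\in\Gamma$ is smooth.*

**Proof.** Take an open set $O_1\supseteq Q$ with compact closure in $O$, and a cutoff $\psi$ supported in $O_1$ and equal to $1$ near $Q$. For small $\eta\in(0,\delta/2)$, the function $s=(\delta-\eta)b+2\eta\psi b$ is convex. Once $|g_n-g|<\eta$ on $O_1$, put $u=(g_n-g-\eta+2\eta\psi)_+$ on $O_1$ and $u=0$ elsewhere. Then $u$ vanishes outside $\operatorname{supp}\psi$ and is positive near $Q$. On $O_1$ we have $g+\delta b+u=\max\{g+\delta b,\ g_n+s\}$. $\square$

Suppose that finitely or countably many $u_i$ are obtained in this way, with the same $g$ and $\delta$ and with disjoint sets $O_i$. Then

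$$g+\delta b+\sum_iu_i=\sup_i\,(g+\delta b+u_i)\in\Gamma.\tag{4}$$

A maximum of finitely many linear functions is called *polyhedral*. A *hinge* is a function $h_w=|\langle w,\cdot\rangle|$ with $w\ne0$ and $w^\perp\cap S\neq\emptyset$.

**Lemma 2.3** *Let $g\in\Gamma$ be not linear on the cap $U$, and let $D\subseteq S$ have full measure. Then there are $\eta>0$ and a compact set $Q\subseteq U$ with the following property. For all $N\in\mathbb N$ and $\delta>0$ there are arcs $I_1,\dots,I_N\subseteq Q$, a polyhedral function $P$, and $u_1,\dots,u_N\in\mathcal D$ with disjoint compact supports such that*

(a) *$G_i:=g+\delta b+u_i$ and $G:=g+\delta b+\sum_iu_i$ are convex, and $|G-g|\le2\delta$;*

(b) *near $I_i$, the function $G_i$ is the sum of $P$ and a smooth member of $\Gamma$;*

(c) *$\beta_{I_i}(P)>\eta$;*

(d) *$P$ is linear near all but finitely many points of $I_i$. The exceptional points lie in $D$, and near each of them $P$ is a hinge plus a linear function.*

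**Proof.** There are an arc $I\subseteq U$ and $\eta>0$ with $\beta_I(g)>\eta$. Let $Q\subseteq U$ be a compact neighbourhood of $I$. Since $\dim S\ge2$, there are $N$ disjoint arcs $I_i\subseteq Q$, close to $I$, with $\beta_{I_i}(g)>\eta$. By Fubini's theorem we can choose them so that almost all of their points lie in $D$.

Approximate $g$ by polyhedral functions $\max_j\ell_j$. After almost every small perturbation of the $\ell_j$, each difference $\ell_j-\ell_k$, $j<k$, has at most one zero on each $I_i$. Moreover, these zeros lie in $D$ and are distinct for distinct pairs. This gives (d), and (c) holds for close approximations. Now apply Lemma 2.2 to disjoint neighbourhoods of the arcs, and use (4). $\square$

An element $e\succ0$ of $V$ is *extreme* if $0\preceq u\preceq e$ implies $u\in\mathbb Re$. Such a $u$ is in any case linear wherever $e$ is locally linear. Comparing gradients across the boundaries of the linear pieces shows that hinges are extreme, and so is $h_\Delta$ for a triangle $\Delta\subseteq x^\perp$ with $x\in S$. If $w_1,w_2,w_3$ are the edge vectors of $\Delta$, then

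$$h_\Delta+h_{-\Delta}=\tfrac12\,(h_{w_1}+h_{w_2}+h_{w_3}).\tag{5}$$

## 3 Recovering the addition

By an *order isomorphism* we mean a bijection $V\to V'$ which fixes $0$ and preserves $\preceq$ in both directions. We reduce (1) to this notion and then prove that order isomorphisms are linear.

**Lemma 3.1** *If a bijection $\Phi:\mathcal D_K\to\mathcal D_L$ satisfies (1), then one of the maps $\pm(\Phi-\Phi0)$ induces an order isomorphism.*

**Proof.** For nonlinear $f_1,f_2\in\Gamma$, take a hinge $h$ whose hyperplane contains a point where both are differentiable. Then $h\not\preceq f_i$, and $f_i\not\preceq h$ because $h$ is extreme. So $h$ is incomparable with both.

Consequently, $u\equiv v$ holds if and only if $u$ and $v$ are comparable with the same functions. Hence $\Phi$ induces a bijection $V\to V'$ which preserves comparability in both directions. For $u\prec v$, put $\epsilon(u,v)=1$ if $\Phi u\prec\Phi v$, and $\epsilon(u,v)=-1$ otherwise.

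If $v_1,v_2\succ u$ are incomparable, transitivity forces $\epsilon(u,v_1)=\epsilon(u,v_2)$. For arbitrary $v_1,v_2\succ u$, the same follows by inserting an element $u+h$ incomparable with both. Thus $\epsilon(u,v)$ does not depend on $v$, and by symmetry it does not depend on $u$. Any two elements have a common strict upper bound, so $\epsilon$ is constant. $\square$

The second part of the next lemma describes disjointness through upper bounds, as in [5].

**Lemma 3.2** *Let $\Phi$ be an order isomorphism.*

(i) *If $f_n\to0$ in $\Gamma$, then $\Phi f_n\to0$. In particular, for each compact $Q'\subseteq S'$ there are a compact $Q\subseteq S$ and $\varepsilon>0$ such that $\Phi f\le1$ on $Q'$ whenever $f\in\Gamma$ and $|f|\le\varepsilon$ on $Q$.*

(ii) *If $v\in\mathcal D$, and $u_1,\dots,u_N\in\mathcal D$ have disjoint compact supports, then*

$$\Phi\Big(v+\sum_iu_i\Big)=\sum_i\Phi(v+u_i)-(N-1)\Phi v .$$

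**Proof.** (i) Passing to subsequences, we may assume that $F=\sum_nnf_n$ converges. Then $0\preceq f_n\preceq F/n$. The functions $\Phi(F/n)$ decrease to a convex function $g$ with $g\preceq\Phi(F/n)$ for all $n$. Hence $0\preceq\Phi^{-1}g\preceq F/n$ for all $n$, and so $g$ is linear. Since $g\ge0$ and $g(y_0)=0$, we have $g=0$. Now use $0\le\Phi f_n\le\Phi(F/n)$.

(ii) By induction it suffices to take $N=2$. The pairs $\{v,\,v+u_1+u_2\}$ and $\{v+u_1,\,v+u_2\}$ coincide locally. They therefore have the same upper bounds and the same lower bounds, and so do their images $\{v_1,v_2\}$ and $\{v_3,v_4\}$. If $\mathcal U$ is the set of upper bounds of the images, their set of lower bounds is

$$v_1+v_2-\mathcal U=v_3+v_4-\mathcal U .$$

Thus $\mathcal U$ is invariant under translation by $\pm(v_1+v_2-v_3-v_4)$. It is nonempty and bounded below, so this element vanishes by (2). $\square$

Let $\mathcal P\subseteq V$ be the span of the polyhedral functions. The following argument with extreme lines is classical [1, 9, 11]. We give it in the form needed here.

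**Lemma 3.3** *An order isomorphism satisfies $\Phi(u+P)=\Phi u+\Phi P$ for all $u\in V$ and $P\in\mathcal P$.*

**Proof.** An element $e\succ0$ is extreme if and only if the order interval $[0,e]$ is totally ordered. Indeed, in the latter case each $v\in[0,e]$ equals $te$, where $t$ is maximal with $te\preceq v$. Hence $\Phi$ maps lines with extreme direction onto such lines.

Let $e,e_1$ be linearly independent extreme elements. For $j=0,1,2$, write

$$\gamma_j(s):=\Phi(u+se_1+je)=a_j+\alpha_j(s)d_j,$$

where $d_j$ is extreme and $\alpha_j$ is an increasing bijection of $\mathbb R$ fixing $0$. These three lines are disjoint. For each $s$, the points $\gamma_j(s)$ are collinear and $\gamma_1(s)-\gamma_0(s)$ is extreme. We claim that $\gamma_1-\gamma_0$ is constant.

Translate the lines so that $a_2=0$, and denote classes modulo $\mathbb Rd_2$ by bars. Then $\bar\gamma_0(s)$ and $\bar\gamma_1(s)$ are nonzero and $\bar\gamma_0(s)\wedge\bar\gamma_1(s)=0$. Taking $s=0$ gives $\bar a_0\wedge\bar a_1=0$. Dividing by $\alpha_0\alpha_1$ and letting $s\to\infty$ gives $\bar d_0\wedge\bar d_1=0$. Therefore

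$$\alpha_0(s)\,\bar d_0\wedge\bar a_1+\alpha_1(s)\,\bar a_0\wedge\bar d_1=0 .$$

If one of these two products is nonzero, then $\alpha_1=c\alpha_0$ for a constant $c$. In this case $\gamma_1-\gamma_0=a_1-a_0+\alpha_0(cd_1-d_0)\succeq0$, and the claim follows from (2).

Otherwise $\bar d_j\in\mathbb R\bar a_j$ for $j=0,1$. Since $\bar\gamma_j$ never vanishes, $\bar d_j=0$. Any two values of $\gamma_1-\gamma_0$ then differ by a multiple of $d_2$. If they were distinct, the larger one, being extreme, would be a multiple of $d_2$, and the first two lines would coincide. This proves the claim. Thus the function $u\mapsto\Phi(u+e)-\Phi u$ is invariant under translations by the span of the extreme elements not proportional to $e$.

Every polyhedral function is a finite sum of polyhedral extreme elements. This is because the convex functions which are linear on its cells form a finite-dimensional closed face of the positive cone of $V$.

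Moreover, every polyhedral extreme element $e$ lies in the span just mentioned. For hinges this follows from (5). If $e=\max_j\ell_j$ is not a hinge, decompose the polyhedral function $\sum_{j<k}|\ell_j-\ell_k|-e$ into extreme elements and collect the multiples of $e$.

For such $e$ it follows that $t\mapsto\Phi(u+te)-\Phi u$ is additive. Being monotone, it equals $t\,d(u)$ for some $d(u)\in V'$. If $u\preceq v$, then $\Phi v-\Phi u+t(d(v)-d(u))\succeq0$ for all real $t$, so $d(u)=d(v)$ by (2). Using common upper bounds, we see that $d$ is constant. Since these elements $e$ span $\mathcal P$, the lemma follows. $\square$

We cannot pass to arbitrary convex functions by approximation, because continuity is available only in the weak form of Lemma 3.2(i). The next lemma takes its place.

**Lemma 3.4** *Let $\Theta:V\to V$ be an order isomorphism such that*

$$\Theta(u+P)=\Theta u+P\qquad(u\in V,\ P\in\mathcal P).\tag{6}$$

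*Then $\Theta f\equiv f$ for all $f\in\Gamma$.*

**Proof.** The hypotheses are inherited by $\Theta^{-1}$ and by the maps $\Theta_u:=\Theta(u+\cdot)-\Theta u$. For an arc $I$, let $d_I\ge0$ be a polyhedral function on $\mathbb R^p$ whose zero set is the cone generated by $I$.

*Step 1. If $g\in\Gamma$ and $\Theta g$ is linear on a cap $U$, then $g$ is linear on $U$.*

Assume the contrary. For $0<t<1$ we have $0\preceq\Theta(tg)\preceq\Theta g$, so we may replace $g$ by a small positive multiple. By Lemma 3.2(i), we may then assume that $\lambda_U(\Theta G)$ is bounded by a constant $C_0$ for all convex $G$ sufficiently close to $g$ uniformly on $S$.

Apply Lemma 2.3 with $D=S$. Fix $i$, choose a linear function $\ell>P$ on $I_i$, and put

$$R:=P-\max\{P+td_{I_i},\ \ell\}.$$

On the neighbourhood of $I_i$ given by (b), the function $G_i-R$ is locally convex. For large $t$, it equals $G_i+td_{I_i}$ outside a compact subset of that neighbourhood. Hence $R\preceq G_i$, and (6) gives $R\preceq\Theta G_i$. Since $R=P-\ell$ on $I_i$, it follows from (c) and (3) that

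$$\eta<\beta_{I_i}(R)\le\beta_{I_i}(\Theta G_i)\le C\lambda_U(\Theta G_i),$$

with $C$ independent of $N$ and $\delta$. For small $\delta$, Lemma 3.2(ii) now yields

$$C_0\ge\lambda_U(\Theta G)\ge N\eta/C-(N-1)\,\lambda_U\big(\Theta(g+\delta b)\big).$$

By Lemma 3.2(i) for $\Theta_g$, we have $\lambda_U(\Theta(g+\delta b))\to\lambda_U(\Theta g)=0$ as $\delta\to0$. So $C_0\ge N\eta/C$ for all $N$, which is impossible.

*Step 2. If $u-v$ is linear near $x$, then so is $\Theta u-\Theta v$.*

By Lemma 2.1(ii), $u+k_2\equiv v+k_1$ with convex $k_i$ vanishing near $x$. Hence $\Theta u-\Theta v=\Theta_vk_1-\Theta_uk_2$. Both terms are linear near $x$, by Step 1 for $\Theta_v^{-1}$ and $\Theta_u^{-1}$.

*Step 3.* Let $f\in\Gamma$, let $r=\Theta f-f$, and let $I$ be an arc. Choose a linear function $\ell>f$ on $I$ and put

$$v=\max\{f,\ \ell-td_I\},\qquad O=\{z\in S: f(z)+td_I(z)<\ell(z)\}.$$

Since $f$ is bounded below on $S$, the set $O$ shrinks to $I$ as $t\to\infty$. For large $t$, it is a bounded open convex set in an affine section around $I$, and $S\setminus\overline O$ is connected.

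By Step 2 and (6), $\Theta v-v$ is linear on $O$ and differs from $r$ by a linear function on $S\setminus\overline O$. So, in the section, $r$ agrees with an affine function on $\partial O$. Its slope is bounded by a local Lipschitz constant of $r$, as one sees on a chord of $O$ in the direction of its gradient. The distance from $\partial O$ of each point of $I$ tends to zero. Hence $r$ is linear on $I$. As $I$ was arbitrary, $r\equiv0$. $\square$

**Proposition 3.5** *Every order isomorphism $\Phi:V\to V'$ is linear.*

**Proof.** Fix $u\in V$. By Lemma 3.3, the map $\Theta=\Phi^{-1}\big(\Phi(u+\cdot)-\Phi u\big)$ satisfies (6). Lemma 3.4 gives $\Phi(u+f)=\Phi u+\Phi f$ for all $f\in\Gamma$, so $\Phi$ is additive. For $f\in\Gamma$ and $y\in S'$, the function $t\mapsto\Phi(tf)(y)$ is additive and monotone, hence linear. $\square$

## 4 Recovering the cone

In the next three lemmas, $\Phi:V\to V'$ is a linear order isomorphism and $\Psi=\Phi^{-1}$. By Lemma 3.2(i), for each compact $Q'\subseteq S'$ there are a compact $Q\subseteq S$ and a constant $C$ such that

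$$0\le\Phi f\le C\sup_Q|f|\quad\text{on }Q'\qquad(f\in\Gamma).\tag{7}$$

The same holds for $\Psi$. We locate points by means of the kinks of convex functions. Put

$$\kappa_{y,v}(g):=g'(y;v)+g'(y;-v).$$

This is linear in $g$ and nonnegative on $\Gamma'$. By [13, Theorem 24.5], $\limsup_n\kappa_{y_n,v}(g_n)\le\kappa_{y,v}(g)$ whenever $g_n\to g$ in $\Gamma'$ and $y_n\to y$ in $S'$.

Let $a:=\Phi b$. The set $D'\subseteq S'$ where $a$ is differentiable has full measure. Let $E'\subseteq S'$ be the set where $\partial a$ has dimension $q-1$. It is countable, since it consists of facet normals of a convex set. For every $y\in S'\setminus E'$ there is a unit vector $v\perp y$ with $\kappa_{y,v}(a)=0$.

For $\chi\in C_c^\infty(S)$, define $R_\chi g:=\Phi(\chi\,\Psi g)$. If $\chi$ is a cutoff and $g\in\Gamma'$, Lemma 2.1(i) gives

$$-Ca\preceq R_\chi g\preceq g+Ca.\tag{8}$$

By (7) for $\Psi$, one constant $C$ serves for any locally bounded family of functions $g$.

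**Lemma 4.1** *There are probability measures $\mu_y$ on $S$, for $y\in S'\setminus E'$, with the following properties.*

(i) *Let $y\in D'$. If $g\in\Gamma'$ coincides near $y$ with $h_w+s$, where $w\perp y$ and $s\in\Gamma'$ is smooth, then $\kappa_{y,v}(R_\chi g)=\mu_y(\chi)\,\kappa_{y,v}(g)$ for all $v$ and $\chi$.*

(ii) *The function $y\mapsto\mu_y(\chi)$ is continuous for every cutoff $\chi$.*

(iii) *For each compact $Q'\subseteq S'$ there is a cutoff $\chi$ with $\mu_y(\chi)=1$ for all $y\in Q'\setminus E'$.*

**Proof.** Fix $y\in D'$ and a cutoff $\chi$. Let $A\subseteq y^\perp$ be a segment or a triangle. Taking directional derivatives in (8), we find that $\theta_A:=(R_\chi h_A)'(y;\cdot)$ and $h_A-\theta_A$ are convex on $\mathbb R^q$. Hence $\theta_A\equiv m(A)h_A$ with $0\le m(A)\le1$.

Insert this into (5) and compare edge lengths. Each of the three segments then has the same factor as $\Delta$. Since $\dim y^\perp\ge2$, all segments in $y^\perp$ have a common factor $\mu_y(\chi)$. It depends linearly on $\chi$ and so defines a positive measure of mass at most one. By (8), $\kappa_{y,v}(R_\chi k)=0$ for every convex $k$ which is differentiable at $y$. Together with Lemma 2.1(ii), this proves (i).

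Now let $y\notin E'$. Choose unit vectors $v\perp y$ with $\kappa_{y,v}(a)=0$ and $e\perp y,v$. Let $y_n,z_n\in D'$ tend to $y$, with $(z_n-y_n)/|z_n-y_n|\to e$. The orthogonal projections $w_n$ of $v$ onto $\{y_n,z_n\}^\perp$ tend to $v$. By (8), the functions

$$g_n=R_\chi h_{w_n}+Ca,\qquad \tilde g_n=h_{w_n}+2Ca-g_n$$

are convex and locally uniformly bounded. Consider any subsequence along which they converge, and along which $\mu_{y_n}(\chi)\to m_1$ and $\mu_{z_n}(\chi)\to m_2$. Then $\kappa_{y_n,v}(g_n)\to2m_1$ and $\kappa_{z_n,v}(\tilde g_n)\to2(1-m_2)$. Upper semicontinuity gives

$$2m_1+2(1-m_2)\le\kappa_{y,v}(h_v+2Ca)=2 .$$

So $m_1\le m_2$, and by symmetry $m_1=m_2$. Hence $\mu_{y_n}(\chi)-\mu_{z_n}(\chi)\to0$.

Since $D'$ is dense, any two sequences in $D'$ tending to $y$ have a common companion sequence $(z_n)$ of this kind. Therefore $\mu_z(\chi)$ has a limit as $z\to y$ in $D'$. These limits define $\mu_y$ and give (ii).

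Finally, apply (7) to a compact neighbourhood of $Q'$, and choose $\chi$ for the resulting set $Q$ by Lemma 2.1(iii). Then $g-R_\chi g\equiv\Phi((1-\chi)\Psi g)$, and the right-hand side vanishes near $Q'$ for all $g\in\Gamma'$. This proves (iii) and shows that all $\mu_y$ have mass one. $\square$

**Lemma 4.2** *There is a continuous map $\sigma:S'\setminus E'\to S$ such that*

$$u\text{ is linear near }\sigma y\quad\Rightarrow\quad\Phi u\text{ is linear near }y.\tag{9}$$

*For compact $Q'\subseteq S'$, the set $\sigma(Q'\setminus E')$ is relatively compact in $S$.*

**Proof.** Let $y\notin E'$ and $x\in\operatorname{supp}\mu_y$. We show that (9) holds with $x$ in place of $\sigma y$. By Lemma 2.1(ii), it suffices to consider a convex $f$ vanishing on a cap $U$ with centre $x$. Choose a cutoff $\chi$ supported in $U$, a cap $U'\ni y$ and $m>0$ such that $\mu_z(\chi)\ge m$ for $z\in U'\cap D'$. Suppose that $g=\Phi f$ is not linear on $U'$.

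Apply Lemma 2.3 to $g$, $U'$ and $D'$. The linear functional $\Lambda=\lambda_U\circ\Psi$ vanishes at $g$. Fix $i$ and let $\ell\in\partial(\Psi G_i)(x)$. By (3) and Lemma 2.1(i), the function

$$k=\chi\,(\Psi G_i-\ell)+C\Lambda(G_i)\,b$$

is convex and bounded by a constant multiple of $\Lambda(G_i)$. By (7), the gradients of $\Phi k$ on $U'$ are bounded by $C\Lambda(G_i)$. These constants do not depend on $i$, $N$ or $\delta$.

The function $\chi\ell$ lies between two multiples of $b$ with respect to $\preceq$. Consequently,

$$\kappa_{z,v}(\Phi k)=\kappa_{z,v}(R_\chi G_i)\qquad(z\in D').$$

Restrict all functions to the chord of $I_i$, parametrized by $[0,1]$. By (c), the jumps of the slope of $P$ add up to at least $\eta$. By (b), (d) and Lemma 4.1(i), the jumps of the slope of $\Phi k$ at the same points add up to at least $m\eta$. Since $\Phi k$ is convex, we obtain $m\eta\le C\Lambda(G_i)$. Therefore

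$$\Lambda(G)=\sum_i\Lambda(G_i)-(N-1)\delta\Lambda(b)\ge Nm\eta/C-N\delta\Lambda(b).$$

Take $\delta=1/N$ and let $N\to\infty$. The left-hand side stays bounded, by (a) and (7) for $\Psi$. This is a contradiction.

For a given $y$, two distinct points $x$ cannot both have the property just proved. Otherwise a decomposition $u=\chi u+(1-\chi)u$ would make every $\Phi u$ linear near $y$. Hence $\mu_y$ is the unit mass at a point $\sigma y$. The remaining assertions follow from Lemma 4.1(ii) and (iii). $\square$

**Lemma 4.3** *The map $\sigma$ extends to a homeomorphism $S'\to S$, and (9) holds as an equivalence for all $y\in S'$.*

**Proof.** Lemma 4.2 for $\Psi$ gives a countable set $E\subseteq S$ and a continuous map $\tau:S\setminus E\to S'$. We first observe that, for $y_n\notin E'$,

$$y_n\to y\in S',\quad \sigma y_n\to x\in S\setminus E\quad\Rightarrow\quad\tau x=y.\tag{10}$$

Otherwise take a cap $U'\ni\tau x$ with $y\notin\overline{U'}$. Then $\Psi b_{U'}$ is linear near $x$, hence near $\sigma y_n$ for large $n$. By (9), $b_{U'}$ would be linear near $y_n$, which is false. The symmetric statement holds as well. In particular, $\sigma\tau x=x$ whenever $x\notin E$ and $\tau x\notin E'$.

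Next we show that every fibre $\tau^{-1}(y)$ is finite. It is not all of $S\setminus E$, for then $\Psi b_{U'}$ would be linear for a cap $U'\ni y$. Suppose that it is infinite. Since no finite set disconnects $S\setminus E$, the fibre has infinitely many boundary points in $S\setminus E$. Choose a sequence of them which are centres of disjoint caps $U_i$, and let $Q_i\subseteq U_i$ be smaller closed concentric caps. By connectedness, the angle between $\tau x$ and $y$ takes all sufficiently small positive values as $x$ ranges over $Q_i\setminus E$.

Choose $r_n\downarrow0$ such that no point of $E'$ makes the angle $r_n$ with $y$, and put

$$g_n(z)=\big(\,|z-\langle z,y\rangle y|-\langle z,y\rangle\tan r_n\big)_+ .$$

These functions are convex and uniformly bounded. By (7) for $\Psi$, we may assume that $\Psi g_n$ converges. Lemma 2.2 and (4) then provide $F\in\Gamma$ and indices $n_i\to\infty$ such that $F=\Psi g_{n_i}+s_i$ near $Q_i$, with $s_i\in\Gamma$. We take $n_i$ so large that, for some $x_i\in Q_i\setminus E$, the point $y_i=\tau x_i$ makes the angle $r_{n_i}$ with $y$.

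Then $y_i\notin E'$ and $\sigma y_i=x_i$. So $\Phi F-g_{n_i}-\Phi s_i$ is linear near $y_i$. Write $y_i$ as a positive multiple of $y+t_ie_i$, where $e_i\perp y$ is a unit vector and $t_i=\tan r_{n_i}$. Since $g_{n_i}(y+te_i)=(|t|-t_i)_+$, the slope of the convex function $\varphi_i(t)=\Phi F(y+te_i)$ jumps by at least $1$ at $t_i$. Hence

$$\varphi_i(2t_i)-2\varphi_i(t_i)+\varphi_i(0)\ge t_i .$$

Along a subsequence $e_i\to e$. Local Lipschitz continuity then gives

$$\varphi_i(jt_i)=\Phi F(y)+jt_i(\Phi F)'(y;e)+o(t_i)\qquad(j=1,2).$$

So the preceding second difference is $o(t_i)$, a contradiction. Thus the fibres are finite.

For $y\in S'$, intersect the closures of $\sigma(U'\setminus E')$ over all caps $U'$ centred at $y$. The result is a nonempty compact connected set. By (10), it lies in the countable set $E\cup\tau^{-1}(y)$, so it is a single point. Hence $\sigma$ extends continuously to $S'$, and likewise $\tau$ extends to $S$.

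If $u$ is linear near $\sigma y$, then $\Phi u$ is linear near every point of $U'\setminus E'$, for a small cap $U'\ni y$. It is therefore linear on $U'$. So (9) holds everywhere, and so does its counterpart for $\tau$. Testing both with the functions $b_U$ and $b_{U'}$ gives $\sigma\tau=\mathrm{id}$ and $\tau\sigma=\mathrm{id}$. $\square$

We can now prove the main result.

**Theorem 4.4 (Rigidity theorem)** *Let $K\subseteq\mathbb R^p$ and $L\subseteq\mathbb R^q$ be pointed closed convex cones with $p,q\ge3$. A bijection $\Phi:\mathcal D_K\to\mathcal D_L$ satisfies (1) if and only if there are a sign $\epsilon\in\{-1,1\}$ and a linear bijection $T:\mathbb R^p\to\mathbb R^q$ with $TK=L$ such that*

$$\Phi(h_A-h_B)\equiv\Phi0+\epsilon\,(h_{TA}-h_{TB})\qquad\text{for all }A,B\in\mathcal C_K.\tag{11}$$

**Proof.** Since $h_{TA}=h_A\circ T^{\mathsf T}$, formula (11) implies (1). For the converse, Lemma 3.1 and Proposition 3.5 allow us to assume that $\Phi:V\to V'$ is a linear order isomorphism. Let $\sigma$ be as in Lemma 4.3, and let $\mathcal D_0\subseteq\mathcal D$ consist of the functions vanishing near $x_1:=\sigma y_0$.

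If $u$ vanishes on a connected open set $O\ni x_1$, then $\Phi u$ is linear on $\sigma^{-1}(O)$. By our choice of representatives, it vanishes there, and hence also on the closure.

Let $u\in\mathcal D_0$, let $x=\sigma y\ne x_1$, and suppose that $u(x)=0$. We claim that $\Phi u(y)=0$. Choose a linear function $\ell\ne0$ vanishing at $x$ and $x_1$, a cap $U\ni x_1$ on which $u=0$, and $x_2\in U$ with $\ell(x_2)>0$. For large $t$, we have $|u|<t\ell$ on the segment $(x,x_2]$. Put

$$u_1=\max\{-t\ell_+,\ \min\{u,\ t\ell_+\}\}.$$

Then $u_1$ vanishes on $U\cup\{\ell<0\}$. The function $u-u_1$ vanishes on the union of $U$ and the component of $\{|u|<t\ell\}$ containing $x_2$. Both sets are open and connected, contain $x_1$, and have $x$ in their closure. This proves the claim.

It follows that there are numbers $\rho(y)$ with

$$\Phi u(y)=\rho(y)\,u(\sigma y)\qquad(u\in\mathcal D_0,\ y\ne y_0).\tag{12}$$

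Taking $u=b_U$ for small caps $U\ni x_1$ shows that $\rho\ge0$. For small caps $U'\ni y_0$ we have $b_{U'}\in\Phi(\mathcal D_0)$, so $\rho>0$.

Now insert $u=\chi\ell$ into (12), where $\ell$ is any linear function and the cutoff $\chi$ equals $1$ near $\sigma y$ and $0$ near $x_1$. By (9), the map $y\mapsto\rho(y)\,\sigma y$ is locally linear on the connected set $S'\setminus\{y_0\}$. Hence it is the restriction of a linear map $M:\mathbb R^q\to\mathbb R^p$.

Since $\sigma y=My/|My|$ is injective and open on this set, $M$ is bijective. By continuity the formula also holds at $y_0$. Thus $ML^\circ=K^\circ$, and $T:=M^{\mathsf T}$ satisfies $TK=L$.

Finally, for $y\neq y_0$, every $u\in\mathcal D$ agrees near $\sigma y$ with a member of $\mathcal D_0$. By (9) and (12), $\Phi u-u\circ M$ is linear near every $y\ne y_0$, and hence linear. This is (11). $\square$

## 5 Some special cases

In vector optimization, $K$ typically plays the role of the ordering cone. The theorem shows that in dimension at least three it can be reconstructed from the abstract semigroup $\mathcal C_K$.

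**Corollary 5.1** *Let $K$ and $L$ be as in Theorem 4.4. The semigroups $(\mathcal C_K,+)$ and $(\mathcal C_L,+)$ are isomorphic if and only if a linear bijection $\mathbb R^p\to\mathbb R^q$ maps $K$ onto $L$.*

**Proof.** An isomorphism extends to the groups of differences $\mathcal D_K$ and $\mathcal D_L$, and the extension satisfies (1). The converse is clear. $\square$

There is also a formulation without sets. For a nonempty open convex set $\Omega$, let $DC(\Omega)$ be the space of differences of real-valued convex functions on $\Omega$.

**Corollary 5.2** *Let $\Omega\subseteq\mathbb R^n$ and $\Omega'\subseteq\mathbb R^m$ be nonempty, open and convex, with $n,m\ge2$. Let $\Phi:DC(\Omega)\to DC(\Omega')$ be a bijection such that $u-v$ is convex or concave if and only if $\Phi u-\Phi v$ is convex or concave. Then $m=n$, and there are a sign $\epsilon$, an affine map $\alpha$ and an affine function $\rho>0$ on $\Omega'$ such that $\alpha/\rho$ maps $\Omega'$ bijectively onto $\Omega$ and*

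$$\Phi u-\Phi0-\epsilon\,\rho\cdot\big(u\circ(\alpha/\rho)\big)$$

*is affine for every $u$. If $\Omega'=\mathbb R^m$, then $\rho$ is constant.*

**Proof.** Let $K$ and $L$ be the polars of the cones generated by $\Omega\times\{1\}$ and $\Omega'\times\{1\}$. Homogeneous extension identifies the two function spaces with $\mathcal D_K$ and $\mathcal D_L$. Apply Theorem 4.4 and write $T^{\mathsf T}(y,1)=(\alpha(y),\rho(y))$. $\square$

The restriction on the dimension cannot be dropped.

**Example 5.3** Let $K\subseteq\mathbb R^2$ be a pointed closed convex cone, $K\ne\{0\}$. An affine section of $\operatorname{int}K^\circ$ is an open interval, and $u\mapsto u''$ identifies $(V,\preceq)$ with the lattice of signed Radon measures on it. The map $\nu\mapsto2\nu^+-\nu^-$ is a nonadditive order isomorphism. Extended by the identity on linear functions, it satisfies (1) but not (11).

The cone is lost as well. Any two open intervals are homeomorphic, so their cones of positive Radon measures are isomorphic. Hence a ray and a quadrant in $\mathbb R^2$ have isomorphic semigroups $\mathcal C_K$.

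**Remark 5.4** In [10], the embedding space carries the pointwise order, which extends the inclusion of sets. This order cannot replace the relation (1) in Theorem 4.4. The bijection $u\mapsto u+\max\{u,0\}$ of $\mathcal D_K$ preserves it in both directions. But it sends $0$, $b$ and $-b$ to $0$, $2b$ and $-b$, so it is not of the form (11).
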